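# The Worst-Case Gap of Convex Relaxations for the Chan-Vese Model with Four Regions

Claude

*Autonomous unpublished manuscript*

**Abstract** Bae and Tai proved that the four-region Chan-Vese model with fixed data terms is minimized globally by thresholding the solution of a convex problem, provided $\Delta=f_1+f_4-f_2-f_3\ge0$. We remove this condition at the price of an optimal error term. On a cube of dimension $N\ge2$, and for arbitrary integrable data, a modified thresholding comes within $\tau$ of the global minimum. Here $\tau$ is the minimum of a two-region problem, and it vanishes exactly when $\Delta$ does not change sign. For every $\Delta$, the supremum of the relaxation gap over all data terms with this $\Delta$ equals $\tau$, even for the tight relaxation of Chambolle, Cremers and Pock. For $2^m$ regions we determine the corresponding supremum up to a factor depending on $m$ and $N$. For four regions and nonnegative data, we also show that the worst-case ratio of the tight relaxation is exactly $3/2$.

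## 1 Introduction

Variational segmentation divides an image into regions by balancing a data term against the size of the region boundaries. In the multiphase model of Vese and Chan [19], $m$ level set functions encode $2^m$ regions. The energy is not convex, so a descent method gives no information about the distance to the global minimum.

For two regions and fixed data terms, this difficulty was removed in [7] by convex relaxation and thresholding. Bae and Tai [4] obtained the same conclusion for four regions when the data costs satisfy

$$\Delta:=f_1+f_4-f_2-f_3\ge0\quad\text{in }\Omega. \tag{1}$$

When (1) fails, they give a test of optimality that is applied after the computation.

Tighter relaxations are available for general data [3, 6, 9]. The best a priori guarantee that we know in the continuous setting is that of Lellmann, Lenzen and Schnörr [14], which gives the factor 4 for four regions and nonnegative data. This factor does not depend on how badly (1) is violated. It is therefore natural to ask what a violation costs, and whether a tighter relaxation makes (1) unnecessary.

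### 1.1 Contributions

This paper answers both questions in the continuous, rotationally invariant setting. The data terms are fixed and integrable, and $\Omega$ is a cube of dimension $N\ge2$. The answer for four regions is given by the two-region problem

$$\tau=\min_{S\subset\Omega}\Big\{\nu P(S)+\frac12\int_S\Delta^+dx+\frac12\int_{\Omega\setminus S}\Delta^-dx\Big\}, \tag{2}$$

where $P$ is the perimeter in $\Omega$, $\nu$ is the regularization parameter and $\Delta^\pm=\max\{\pm\Delta,0\}$.

In Section 3, a thresholding scheme is shown to come within $\tau$ of the global minimum, with no condition on $\Delta$ (Theorem 1). Under (1) we have $\tau=0$, and Theorem 1 of [4] is recovered.

In Section 4, the bound is shown to be optimal for every individual $\Delta$. The supremum of the relaxation gap over all data terms with that $\Delta$ equals $\tau$, even for the tight relaxation of [6] (Theorem 2). Thus (1) and its reverse are the only conditions on $\Delta$ that guarantee exactness of these relaxations.

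Section 5 treats $2^m$ regions, where the upper and lower bounds agree up to a factor depending on $m$ and $N$ (Theorem 3).

Section 6 concerns the relative error for four regions and nonnegative data. The factor 4 is lowered to $3/2$, which is optimal, and to $1+\theta$ when (1) holds in an averaged sense with defect $\theta<1/2$ (Theorem 4).

The lower bounds range over general data terms. We do not claim that gray-level images attain them.

## 2 Chan-Vese model and its convex relaxations

Throughout, $\Omega=(0,1)^N$, $N\ge2$, $m\ge2$ and $\nu>0$. We write $TV(v)=|Dv|(\Omega)$ and $P(S)=TV(1_S)$. The bracket $[\,\cdot\,]$ is 1 if the enclosed statement holds and 0 otherwise.

We use the compactness, semicontinuity, coarea, slicing and trace theorems for $BV$ functions [2, Ch. 3], and the following consequence of the trace theorem.

**(F)** Let $\Sigma$ be a closed subset of a finite union of hyperplanes. A bounded function $v$ with finite variation in $\Omega\setminus\Sigma$ belongs to $BV(\Omega)$. On $\Sigma$ one has $Dv=(v_+-v_-)\,\mathbf n\,\mathcal H^{N-1}$, where $v_\pm$ are the traces and $\mathbf n$ is the normal.

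### 2.1 Representation by binary level set functions

The regions are labeled by $V=\{0,1\}^m$. A data term consists of functions $f_a=f(\cdot,a)\in L^1(\Omega)$, $a\in V$. Put $\mathcal B=BV(\Omega;V)$ and $\mathcal B'=BV(\Omega;[0,1]^m)$. The model is

$$\min_{u\in\mathcal B}E(u),\qquad E(u)=\int_\Omega f(x,u(x))\,dx+\nu R(u),\qquad R(u)=\sum_{i=1}^mTV(u^i). \tag{3}$$

For $i\ne j$ and $b\in V$, let $b_{\sigma\sigma'}$ denote $b$ with its entries $i,j$ replaced by $\sigma,\sigma'$. The *interactions* of $f$ are

$$\Delta_{ijb}=f_{b_{10}}+f_{b_{01}}-f_{b_{00}}-f_{b_{11}}.$$

The function $f(x,\cdot)$ is submodular if and only if all of them are nonnegative at $x$. Two data terms have the same interactions if and only if they differ by an *affine* data term $h_0(x)+\sum_ih_i(x)a^i$.

For $m=2$, the regions $1,2,3,4$ of [4] have the labels $(1,0),(1,1),(0,0),(0,1)$, and the only interaction is $\Delta$. We call $(0,0),(1,1)$ *even* and the other two labels *odd*.

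### 2.2 Related work on global optimization

#### 2.2.1 Two regions and linearly ordered labels

Two-region problems such as (2) are solved by convex minimization and thresholding [7]. The same is true for linearly ordered labels [12, 17].

#### 2.2.2 Convex envelope of the data term

For a probability vector $\mu$ on $V$, write $\bar\mu=\sum_a\mu_aa$ and $\langle f,\mu\rangle=\sum_a\mu_af_a$. Replacing the data term by its convex envelope, as in [3, 9], gives

$$E^{\rm env}(\phi)=\int_\Omega f^{\rm env}(x,\phi(x))\,dx+\nu R(\phi),\qquad f^{\rm env}(x,p)=\min_{\bar\mu=p}\langle f(x),\mu\rangle,$$

for $\phi\in\mathcal B'$.

Let $m=2$. A vector $\mu$ with mean $p$ is determined by $\mu_{(1,1)}$, which ranges from $(p^1+p^2-1)^+$ to $\min\{p^1,p^2\}$. Its cost is an affine function of $p$ minus $\Delta\mu_{(1,1)}$. Hence

$$f^{\rm env}(x,p)=(\text{affine in }p)+\tfrac12\Delta^+|p^1-p^2|+\tfrac12\Delta^-|p^1+p^2-1|. \tag{4}$$

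Under (1), $E^{\rm env}$ is the convex functional of [4], up to a constant.

#### 2.2.3 The tight relaxation

The relaxation of [6] is based on paired calibrations [13]. We use its version for a general label metric, as in [14]. For a $BV$ field $\mu$ of probability vectors, let

$$E^{\rm cal}(\mu)=\int_\Omega\langle f,\mu\rangle\,dx+\nu J(\mu),$$

$$J(\mu)=\sup\Big\{\sum_a\int_\Omega\mu_a\operatorname{div}q_a\,dx:\ q_a\in C_c^\infty(\Omega;\mathbb R^N),\ |q_a-q_b|\le|a-b|_1\ \ \forall a,b\Big\}.$$

The functional $J$ agrees with $R$ on partitions [6, 14]. Moreover,

$$R(\bar\mu)\le J(\mu),\qquad \tfrac12\sum_aTV(\mu_a)\le J(\mu),\qquad TV(\mu_{(1,0)})+TV(\mu_{(0,1)})\le J(\mu), \tag{5}$$

where the last inequality is for $m=2$. For the first, take $q_a=\sum_ia^iz_i$ with $|z_i|\le1$. For the second, take arbitrary fields with $|q_a|\le1/2$. For the third, take $q_a=0$ for even labels and $|q_a|\le1$ for odd labels.

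All three minima exist by the direct method, and

$$\min E^{\rm env}\le\min E^{\rm cal}\le\min E.$$

The *worst-case gaps* are

$$G^{\rm env}=\sup\,(\min E-\min E^{\rm env}),\qquad G^{\rm cal}=\sup\,(\min E-\min E^{\rm cal}),$$

where both suprema are over all data terms with the same interactions as $f$.

#### 2.2.4 Results in the discrete setting

On a graph, the relaxation (4) is roof duality, which has half-integral solutions [10]. The cut formulas of [5, 16] express its largest gap through the frustration index of a signed graph [11]. Switching, half-integrality and frustration are borrowed from this literature, and our identity $G^{\rm env}=\tau$ is a continuous counterpart of those results.

The identity $G^{\rm cal}=\tau$ fails on general graphs. The discrete version of $E^{\rm cal}$ is the linear program of [8]. On a chain of pixels it is exact for all data, although the frustration can be positive. The dichotomy of [18] describes when such programs are exact on all weighted graphs, but it does not treat a fixed Euclidean domain.

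## 3 Thresholding for arbitrary data terms

### 3.1 Frustration of the data term

Switching the $i$-th level set function means replacing $a^i$ by $1-a^i$. Let $s\in V$ indicate the switched components. The violation of submodularity that remains in the pair $i,j$ is

$$\gamma_{ij}(x,s)=\begin{cases}\max_b\Delta_{ijb}^-(x),& s^i=s^j,\\ \max_b\Delta_{ijb}^+(x),& s^i\ne s^j.\end{cases}$$

We let the switching vary in space and define the *frustration*

$$\tau=\min_{s\in\mathcal B}\Big\{\nu R(s)+\frac12\sum_{i<j}\int_\Omega\gamma_{ij}(x,s(x))\,dx\Big\}. \tag{6}$$

The minimum exists and depends on $f$ only through its interactions. For $m=2$ it equals (2). Indeed, $S=\{s^1\ne s^2\}$ satisfies $P(S)\le R(s)$, with equality for $s=(0,1_S)$.

### 3.2 A coarea inequality with switching

For $\phi\in\mathcal B'$, $s\in\mathcal B$ and $\ell\in(0,1]$, define

$$(H^s_\ell\phi)^i(x)=\begin{cases}[\phi^i(x)\ge\ell],& s^i(x)=0,\\ [\phi^i(x)>1-\ell],& s^i(x)=1.\end{cases}$$

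This is left-continuous in $\ell$ at each $x$.

Put $\omega(p,q)=\min\{p,q,1-p,1-q\}\le1/2$. Any binary random variables $X,Y$ with means $p,q$ satisfy

$$\mathbb E|X-Y|\le\min\{p+q,\,2-p-q\}=|p-q|+2\omega(p,q). \tag{7}$$

**Proposition 1** *Let $\phi\in\mathcal B'$, $s\in\mathcal B$ and $S_i=\{s^i=1\}$. Let $\phi^i_\pm$ be the traces of $\phi^i$ on the reduced boundary $\partial^*S_i$ in $\Omega$. Then*

$$\int_0^1E(H^s_\ell\phi)\,d\ell\le E^{\rm env}(\phi)+2\nu\sum_i\int_{\partial^*S_i}\omega(\phi^i_+,\phi^i_-)\,d\mathcal H^{N-1}+\sum_{i<j}\int_\Omega\gamma_{ij}(x,s)\,\omega(\phi^i,\phi^j)\,dx.$$

*In particular, if $s$ solves (6), the left side is at most $E^{\rm env}(\phi)+\tau$. Consequently*

$$0\le G^{\rm cal}\le G^{\rm env}\le\tau. \tag{8}$$

*Proof* We start with the regularization term. Fix $i$ and write $v=\phi^i$ and $S=S_i$. Let $S^0,S^1$ be the sets of points of $\Omega$ at which $S$ has density 0 and 1. For almost every $\ell$, the functions $y_\ell=[v\ge\ell]$ and $y'_\ell=[v>1-\ell]$ are in $BV$. The gluing formula [2, Thm. 3.84] gives

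$$TV((H^s_\ell\phi)^i)=|Dy_\ell|(S^0)+|Dy'_\ell|(S^1)+\int_{\partial^*S}|(y'_\ell)_+-(y_\ell)_-|\,d\mathcal H^{N-1},$$

where $+$ denotes the trace from inside $S$. By the coarea formula, the first two terms integrate in $\ell$ to $|Dv|(S^0\cup S^1)$.

At a point where $v_\pm$ exist, the two traces in the last term are $[v_+>1-\ell]$ and $[v_-\ge\ell]$, except for at most two values of $\ell$. By Fubini's theorem and (7), the last term integrates to at most

$$\int_{\partial^*S}\big(|v_+-v_-|+2\omega(v_+,v_-)\big)\,d\mathcal H^{N-1}=|Dv|(\partial^*S)+2\int_{\partial^*S}\omega(v_+,v_-)\,d\mathcal H^{N-1}.$$

This is the required bound for the regularization term.

For the data term, fix $x$ and put $p=\phi(x)$. Switching the components with $s^i(x)=1$ reduces us to the case $s(x)=0$ and leaves $\omega$ unchanged. The function

$$g(a)=f(x,a)+\tfrac12\sum_{i<j}\gamma_{ij}|a^i-a^j|$$

has interactions $\Delta_{ijb}+\gamma_{ij}\ge0$, so it is submodular. By Lovász's theorem [15], its extension $p\mapsto\int_0^1g(H^0_\ell p)\,d\ell$ is convex. The extension is therefore at most $\langle g,\mu\rangle$ whenever $\bar\mu=p$. Using (7), we obtain

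$$\begin{aligned}\int_0^1f(x,H^0_\ell p)\,d\ell&\le\langle f(x),\mu\rangle+\tfrac12\sum_{i<j}\gamma_{ij}\Big(\sum_a\mu_a|a^i-a^j|-|p^i-p^j|\Big)\\&\le\langle f(x),\mu\rangle+\sum_{i<j}\gamma_{ij}\,\omega(p^i,p^j).\end{aligned}$$

Minimize over $\mu$ and integrate over $x$. The remaining claims follow from $\omega\le1/2$. ∎

### 3.3 Solutions of the 4-region model by thresholding

For four regions, no search over the threshold is needed.

**Theorem 1** *Let $m=2$ and let $f$ be any integrable data term. Let $\phi$ be any minimizer of $E^{\rm env}$ and let $S$ solve (2). Put $s=(0,1_S)$ and $s'=(1,1-1_S)$. Then for every $\ell\in(0,1]$,*

$$\tfrac12\big(E(H^s_\ell\phi)+E(H^{s'}_\ell\phi)\big)\le\min E^{\rm env}+\tau\le\min E+\tau.$$

One thus solves two convex problems, for $\phi$ and for $S$, and keeps the better of two partitions. Under (1) we may take $S=\emptyset$, and both partitions are global minimizers. This is Theorem 1 of [4]. In general,

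$$\tau\le\min\Big\{\tfrac12\int_\Omega\Delta^-dx,\ \tfrac12\int_\Omega\Delta^+dx,\ \nu P(\{\Delta<0\})\Big\}.$$

In particular, the error is controlled by the perimeter of the violating set, however large the violation is.

*Proof* Let $\beta_\ell(r)=\frac12([r\ge\ell]+[r>1-\ell])$. This function is nondecreasing in $r$ and satisfies

$$\beta_\ell(1-r)=1-\beta_\ell(r),\qquad\int_0^1\beta_\ell(r)\,d\ell=r.$$

Hence $\int_0^1|\beta_\ell(r)-\beta_\ell(r')|\,d\ell=|r-r'|$.

Put $\psi_\ell=(\beta_\ell(\phi^1),\beta_\ell(\phi^2))$. By these identities, each term of (4) evaluated at $\psi_\ell$ averages over $\ell$ to its value at $\phi$. The coarea formula gives $\int_0^1R(\psi_\ell)\,d\ell\le R(\phi)$. Therefore $\psi_\ell$ minimizes $E^{\rm env}$ for almost every $\ell$. By left-continuity in $\ell$ and lower semicontinuity, it does so for every $\ell\in(0,1]$.

Now fix $\ell$. If $\ell\le1/2$, then $[r\ge\ell]\ge[r>1-\ell]$ for all $r$. If $\ell>1/2$, the opposite inequality holds. In either case, $H^s_t\psi_\ell$ equals $H^s_\ell\phi$ for $t$ in one of the intervals $(0,\frac12]$ and $(\frac12,1]$, and equals $H^{s'}_\ell\phi$ for $t$ in the other. Applying Prop 1 to $\psi_\ell$ proves the theorem. ∎

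Prop 1 also localizes the condition of [4]. Suppose that (1) holds almost everywhere on the set where both $\phi^1$ and $\phi^2$ lie in $(0,1)$. Then the error terms vanish for $s=0$. So $H^0_\ell\phi$ is a global minimizer for almost every $\ell$, and by left-continuity for every $\ell\in(0,1]$.

## 4 Worst-case gap of the 4-region Chan-Vese model

The functional $J$ charges for a transition from an even mixture of labels to an odd mixture, whereas $R(\bar\mu)$ need not. We show that suitable affine data terms cancel this advantage completely.

### 4.1 Test patterns

In this subsection $m$ is arbitrary. A *pattern* is a field $\mu$ of probability vectors, constant on each cell of a finite partition of $\Omega$ into convex polytopes, with the following two properties.

1. Its mean $\phi=\bar\mu$ takes values in $\{0,\frac12,1\}^m$. A component equal to $\frac12$ is called *free*.
2. If two cells with different values of $\mu$ share a boundary of positive area, then one of them has at most one free component.

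We denote by $O_i$ the open set of points of $\Omega$ near which $\phi^i=\frac12$ almost everywhere.

**Proposition 2** *Every pattern satisfies $J(\mu)=R(\bar\mu)$.*

The proof is in the appendix. The next result turns a pattern into a lower bound.

**Proposition 3** *For every data term $f$ and every pattern $\mu$ with mean $\phi$, there is $u\in\mathcal B$ such that $u^i=\phi^i$ almost everywhere outside $O_i$ and*

$$\int_\Omega f(x,u)\,dx-\int_\Omega\langle f,\mu\rangle\,dx+\nu\sum_i|Du^i|(O_i)\le G^{\rm cal}. \tag{9}$$

*Proof* For $k\in\mathbb N$, let $U_{ik}$ and $O_{ik}$ be the sets of points of $\Omega$ whose distance from $\Omega\setminus O_i$ is less than $1/k$ and greater than $1/k$, respectively. The measure $D\phi^i$ is concentrated in the open set $U_{ik}$. Hence there is $z_{ik}\in C_c^\infty(U_{ik};\mathbb R^N)$ with

$$|z_{ik}|\le1,\qquad\int_\Omega\phi^i\operatorname{div}z_{ik}\,dx\ge TV(\phi^i)-1/k.$$

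Add to $f$ the affine data term

$$h_k(x,a)=\sum_i\big(k(1-2\phi^i(x))-\nu\operatorname{div}z_{ik}(x)\big)\,(a^i-\phi^i(x)).$$

Since $\langle h_k,\mu\rangle=0$, Prop 2 shows that the new problem has

$$\min E^{\rm cal}\le\int_\Omega\langle f,\mu\rangle\,dx+\nu R(\phi).$$

For binary $u$, the product $(1-2\phi^i)(u^i-\phi^i)$ vanishes in $O_i$ and equals $|u^i-\phi^i|$ outside. Also, $TV(u^i)-\int_\Omega u^i\operatorname{div}z_{ik}\,dx\ge|Du^i|(O_{ik})$. Therefore

$$\int_\Omega h_k(x,u)\,dx+\nu R(u)\ge\nu R(\phi)-\frac{m\nu}k+\sum_i\Big(k\int_{\Omega\setminus O_i}|u^i-\phi^i|\,dx+\nu|Du^i|(O_{ik})\Big).$$

Let $u_k$ solve (3) for the data $f+h_k$. The definition of $G^{\rm cal}$ and the last two displays give

$$\int_\Omega\big(f(x,u_k)-\langle f,\mu\rangle\big)dx+\sum_i\Big(k\int_{\Omega\setminus O_i}|u_k^i-\phi^i|\,dx+\nu|Du_k^i|(O_{ik})\Big)\le G^{\rm cal}+\frac{m\nu}k.$$

The first integral is bounded in $k$, and $G^{\rm cal}$ is finite by (8). So $u^i_k\to\phi^i$ in $L^1(\Omega\setminus O_i)$. The sets $O_{ik}$ increase to $O_i$, so a subsequence of $u_k$ converges almost everywhere to a binary function $u$. Lower semicontinuity gives (9), and (F) gives $u\in\mathcal B$. ∎

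### 4.2 The gap equals the frustration

**Theorem 2** *Let $m=2$ and $N\ge2$. For every $\Delta\in L^1(\Omega)$,*

$$G^{\rm cal}=G^{\rm env}=\tau.$$

The same value follows for any relaxation whose minimum lies between those of $E^{\rm env}$ and $E^{\rm cal}$.

In the proof, the even and odd mixtures are separated by a thin wall with fine, steep folds. On each facet of the wall, one level set function is fixed and its variation is not counted in (9). These facets are almost perpendicular to the limiting surface, so in the limit almost no perimeter goes uncounted.

*Proof* By (8), it suffices to prove $G^{\rm cal}\ge\tau$. We may assume that $f(x,a)=\frac12\Delta(x)|a^1-a^2|$, since this data term has interaction $\Delta$.

*Step 1: the wall.* Fix $\varepsilon\in(0,1)$ and a basis $n_1,\dots,n_N$ of unit vectors with $n_i\cdot n_j\ge1-\varepsilon$ for all $i,j$. Approximate $\{\Delta<0\}$ in measure by a finite union $A$ of closed parallelepipeds whose facets have normals among the $\pm n_j$. We can thereby arrange that

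$$\frac12\int_{A\cap\Omega}\Delta\,dx\le-\frac12\int_\Omega\Delta^-dx+\varepsilon. \tag{10}$$

Put $\Sigma=\partial A$.

Next, tile $\mathbb R^N$ by the lattice translates of $\{\sum_jt_jn_j:0\le t_j\le1/k\}$. Note that the $n_j$ are now edge directions. Let $A_k$ be the union of the tiles whose centers lie in $A$. Then $\partial A_k$ is a finite union of facets lying within distance $N/k$ of $\Sigma$, and $1_{A_k}\to1_A$ almost everywhere.

Each facet is spanned by all but one of the $n_j$. Let $\Gamma^1_k$ be the union of the facets of $\partial A_k$ that are parallel to $n_1$. Let $\Gamma^2_k$ be the union of the remaining facets, all of which are parallel to $n_2$. Thicken these sets to

$$K^i_k=\Gamma^i_k+\Big\{\sum_jt_jn_j:|t_j|\le\eta_k\Big\},\qquad i=1,2.$$

A thickened facet of $\Gamma_k^i$ is a parallelepiped. For fixed $k$, its volume is $O(\eta_k)$, and so is the area of its two facets that are not parallel to $n_i$. Choose $0<\eta_k\le1/k$ so small that the sum of all these volumes and areas is at most $1/k$.

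*Step 2: the pattern.* Let $\phi^i_k=1$ in $K^i_k$ and $\phi^i_k=\frac12$ elsewhere. In $K^1_k\cup K^2_k$, let $\mu_k$ be the unique probability vector with mean $\phi_k$. Outside this set, let $\mu_k$ be uniform on the odd labels in $A_k$, and uniform on the even labels in the complement of $A_k$.

Since $K^1_k\cup K^2_k$ is a neighborhood of $\partial A_k$, the field $\mu_k$ is a pattern, with $O_i=\Omega\setminus K^i_k$. Furthermore,

$$\int_\Omega\langle f,\mu_k\rangle\,dx\to\frac12\int_{A\cap\Omega}\Delta\,dx.$$

By Prop 3 and (10), there are $u_k\in\mathcal B$ with $u_k^i=1$ in $\Omega\cap K^i_k$ and

$$\frac12\int_\Omega\big(\Delta|u^1_k-u^2_k|+\Delta^-\big)dx+\nu(\Lambda^1_k+\Lambda^2_k)\le G^{\rm cal}+\varepsilon+o(1), \tag{11}$$

where $\Lambda^i_k=|Du^i_k|(\Omega\setminus K^i_k)$.

*Step 3: the limit.* The numbers $\Lambda^i_k$ are bounded, and $K^i_k$ lies within distance $2N/k$ of $\Sigma$. Passing to a subsequence, we may assume that $\Lambda_k^i\to\Lambda^i$, and that $u_k$ converges almost everywhere to a binary function $u$ with finite variation in $\Omega\setminus\Sigma$. By (F), $u\in\mathcal B$.

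The measure $Du^i_k$ vanishes in the interior of $K^i_k$. On $\partial K^i_k$ it is normal to the facets, with density at most one. Facets parallel to $n_i$ do not contribute to $n_i\cdot Du^i_k$, and hence

$$|n_i\cdot Du^i_k|(\Omega\cap K^i_k)\le1/k.$$

Let $\Omega_r$ and $\Sigma_r$ be the sets of points of $\Omega$ at distance greater than $r$ and less than $r$ from $\Sigma$, respectively. For fixed $r>0$ and large $k$,

$$|Du^i_k|(\Omega_r)+|n_i\cdot Du^i_k|(\Sigma_r)\le\Lambda^i_k+1/k.$$

Both sets are open, so both terms on the left are lower semicontinuous. Letting $k\to\infty$ and then $r\to0$ gives

$$|Du^i|(\Omega\setminus\Sigma)+|n_i\cdot Du^i|(\Omega\cap\Sigma)\le\Lambda^i.$$

On $\Sigma$, the direction of $Du^i$ is one of the $\pm n_j$, by (F). Thus $(1-\varepsilon)TV(u^i)\le\Lambda^i$.

Finally, let $S=\{u^1\ne u^2\}$, so that $P(S)\le R(u)$. Passing to the limit in (11), we find

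$$G^{\rm cal}+\varepsilon\ge(1-\varepsilon)\nu P(S)+\frac12\int_S\Delta^+dx+\frac12\int_{\Omega\setminus S}\Delta^-dx\ge(1-\varepsilon)\tau.$$

Let $\varepsilon\to0$. ∎

For bounded $\Delta$, the data terms in this proof are bounded, and they arise from color images if the color range is unrestricted. Indeed, let $f_a=|I-c_a|^2$ with four affinely independent colors $c_a\in\mathbb R^3$. The map from $I\in\mathbb R^3$ to the three differences $f_a-f_{(0,0)}$ is an affine bijection, and the gap depends only on these differences.

## 5 Models with $2^m$ regions

The extension to more level set functions was proposed in [4]. The frustration (6) gives the correct order of the gap for every $m$.

**Theorem 3** *For $m,N\ge2$ there is $\kappa=\kappa(m,N)>0$ such that, for every $\nu>0$ and every integrable data term,*

$$\kappa\tau\le G^{\rm cal}\le G^{\rm env}\le\tau.$$

The proof uses a periodic pattern. Each level set function is free on its own connected network, and the crossings of the networks sample all the interactions.

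*Proof* Only the first inequality remains to be shown.

*Step 1: the pattern.* Choose pairwise disjoint closed intervals $I_{ib}\subset(0,1)$ of equal positive length, for $1\le i\le m$ and $b\in V$. Choose also pairwise disjoint closed cubes $Q_1,\dots,Q_m\subset(0,1)^{N-1}$ of equal positive size. In the unit cell, define slabs and bars by

$$L_{ib}=I_{ib}\times[0,1]^{N-1},\qquad B_j=[0,1]\times Q_j.$$

Set $\phi^i=\frac12$ on $B_i\cup\bigcup_bL_{ib}$. At the remaining points, set $\phi^i=b^i$ in each slab $L_{jb}$, and $\phi^i=0$ outside the slabs.

More than one component is free only in the boxes $L_{ib}\cap B_j$ with $i\ne j$. We say that such a box has *type* $(i,j,b)$. In it, exactly the components $i,j$ are free, and the others agree with $b$. The boxes are disjoint, lie in the interior of the cell and have a common volume $\rho>0$.

Tile $\Omega$ by $k^N$ copies of this cell, scaled by $1/k$. In a box $X$ of type $(i,j,b)$, let $\mu_k$ be uniform on $\{b_{10},b_{01}\}$ if $\int_X\Delta_{ijb}\,dx<0$, and uniform on $\{b_{00},b_{11}\}$ otherwise. Elsewhere $\mu_k$ is determined by its mean. This defines a pattern.

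At each point, restrict $f(x,\cdot)$ to the labels that agree with $\bar\mu_k(x)$ in the components that are not free. Outside the boxes, this restriction is affine. In a box of type $(i,j,b)$, it is an affine function plus $\frac12\Delta_{ijb}|a^i-a^j|$. Subtracting these affine functions does not change $G^{\rm cal}$. Prop 3 then gives $u_k\in\mathcal B$ with

$$\nu\sum_i\Lambda^i_k+\frac12\sum_{(i,j,b)}\ \sum_{X\text{ of type }(i,j,b)}\Big(\int_X\Delta_{ijb}|u^i_k-u^j_k|\,dx+\Big(\int_X\Delta_{ijb}\,dx\Big)^-\Big)\le G^{\rm cal}. \tag{12}$$

Here $\Lambda^i_k=|Du^i_k|(O^k_i)$, and $O_i^k$ is the open set on which component $i$ is free. In particular, the $\Lambda^i_k$ are bounded.

*Step 2: extraction of a switching.* Let $U$ be the part of $O_i^k$ interior to one cell, or interior to the union of two cells with a common facet. It is a connected finite union of open boxes, and up to translation and scaling it has one of finitely many shapes. The Poincaré inequality therefore gives

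$$\min_{\sigma\in\{0,1\}}\int_U|u_k^i-\sigma|\,dx\le\frac{C}{k}\,|Du^i_k|(U). \tag{13}$$

Here and below, $C$ denotes constants depending only on $m$ and $N$.

On each cell, let $s^i_k$ be a majority value of $u^i_k$ on the part of $O_i^k$ in that cell. Suppose $s^i_k$ differs on two adjacent cells. Then each value occupies at least a quarter of the corresponding set $U$, so (13) gives $|Du_k^i|(U)\ge k^{1-N}/C$. The common facet has area $k^{1-N}$, and each cell has at most $2N$ neighbors. Summing over pairs of cells, and summing (13) over single cells, we obtain

$$TV(s^i_k)\le C\Lambda^i_k,\qquad\int_{O_i^k}|u^i_k-s^i_k|\,dx\le\frac Ck\Lambda^i_k.$$

Along a subsequence, $s_k\to s$ in $L^1$, with $s\in\mathcal B$ and $R(s)\le C\liminf_k\sum_i\Lambda^i_k$.

*Step 3: the limit.* Fix a type $(i,j,b)$, and let $\chi_k$ be the indicator of the union of its boxes. Then $\chi_k\to\rho$ weakly-$*$ in $L^\infty$. By Step 2, the bounded functions $\chi_k(|u^i_k-u^j_k|-|s^i-s^j|)$ tend to zero in measure. Hence

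$$\sum_X\int_X\Delta_{ijb}|u^i_k-u^j_k|\,dx\to\rho\int_\Omega\Delta_{ijb}|s^i-s^j|\,dx.$$

We also have

$$\sum_X\Big(\int_X\Delta_{ijb}\,dx\Big)^-\to\rho\int_\Omega\Delta_{ijb}^-\,dx.$$

For uniformly continuous $\Delta_{ijb}$ this is the convergence of Riemann sums. The general case follows because both sides are 1-Lipschitz in $\Delta_{ijb}\in L^1$.

The function $\Delta_{ijb}|s^i-s^j|+\Delta^-_{ijb}$ equals $\Delta_{ijb}^+$ where $s^i\ne s^j$, and $\Delta_{ijb}^-$ elsewhere. Its sum over $b$ is thus at least $\gamma_{ij}(x,s)$. So (12) yields

$$G^{\rm cal}\ge\frac\nu CR(s)+\frac\rho2\sum_{i<j}\int_\Omega\gamma_{ij}(x,s)\,dx\ge\min\{1/C,\rho\}\,\tau.\qquad∎$$

**Corollary 1** *For $m,N\ge2$, the following are equivalent.*

1. *$\min E^{\rm env}=\min E$ for all data terms with the interactions of $f$.*
2. *$\min E^{\rm cal}=\min E$ for all data terms with the interactions of $f$.*
3. *There is a constant $s\in V$ such that $(-1)^{s^i+s^j}\Delta_{ijb}\ge0$ almost everywhere, for all $i\ne j$ and $b\in V$.*

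*In that case, $H^s_\ell\phi$ solves (3) for every minimizer $\phi$ of $E^{\rm env}$ and every $\ell\in(0,1]$.*

*Proof* By Theorem 3, each of the first two statements is equivalent to $\tau=0$. The minimum in (6) is attained, and $R(s)=0$ forces $s$ to be constant. So $\tau=0$ is equivalent to the third statement. The last claim follows from Prop 1 for almost every $\ell$, and then for all $\ell\in(0,1]$ by left-continuity and lower semicontinuity. ∎

## 6 Relative error for four regions

We return to $m=2$ and measure the error relative to the energy. Consider the averaged condition

$$\int_S\Delta\,dx+\theta\nu P(S)\ge0\quad\text{for all }S\subset\Omega\text{ of finite perimeter}. \tag{14}$$

For $\theta=0$ this is (1), almost everywhere. For $\theta=\infty$ we regard it as no condition.

Condition (14) tolerates large violations of (1) if they oscillate. For instance, suppose $\Delta\ge\lambda\cos(\pi kx_1)$ with $\lambda>0$ and $k\in\mathbb N$. Integration by parts gives (14) with $\theta=\lambda/(\pi k\nu)$.

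**Theorem 4** *Let $m=2$, let (14) hold with $\theta\in[0,\infty]$, and put $\alpha=1+\min\{\theta,\frac12\}$. For every $BV$ field $\mu$ of probability vectors, one of the thresholdings in the proof gives $u\in\mathcal B$ with*

$$E(u)\le\int_\Omega\langle f,\mu\rangle\,dx+\alpha\nu J(\mu).$$

*If $f\ge0$ and $\mu$ minimizes $E^{\rm cal}$, then $E(u)\le\alpha\min E^{\rm cal}\le\alpha\min E$.*

The constant $3/2$ comes from deleting a random edge of the cycle of labels, a device due to Karp (see [1]). The resulting ordered labels are then thresholded as in [8, 17].

*Proof* First suppose $\theta<\infty$, and put $y=\min\{\mu_{(1,0)},\mu_{(0,1)}\}$. For uniformly distributed $\ell$, the label $H^0_\ell\bar\mu$ has mean $\bar\mu$ and equals $(1,1)$ with probability $\mu_{(1,1)}+y$. Hence

$$\int_0^1E(H^0_\ell\bar\mu)\,d\ell=\int_\Omega\langle f,\mu\rangle\,dx-\int_\Omega\Delta\,y\,dx+\nu R(\bar\mu).$$

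Apply (14) to the superlevel sets of $y$. The coarea formula and (5) give

$$-\int_\Omega\Delta\,y\,dx\le\theta\nu\,TV(y)\le\theta\nu\big(TV(\mu_{(1,0)})+TV(\mu_{(0,1)})\big)\le\theta\nu J(\mu).$$

Since $R(\bar\mu)\le J(\mu)$, some threshold achieves the factor $1+\theta$.

For the factor $3/2$, order the labels cyclically as $a_0,\dots,a_3=(0,0),(1,0),(1,1),(0,1)$, with indices modulo 4. For $r\in\{0,1,2,3\}$ and $\ell\in(0,1)$, put

$$F_{rj}=\mu_{a_r}+\dots+\mu_{a_{r+j-1}},\qquad u_{r\ell}=a_r+\sum_{j=1}^3(a_{r+j}-a_{r+j-1})\,[F_{rj}<\ell].$$

The sets $\{F_{rj}<\ell\}$ are nested, so $u_{r\ell}$ takes values in $V$. At each point it equals $a$ for a set of $\ell$ of measure $\mu_a$. Its average data cost is therefore $\int_\Omega\langle f,\mu\rangle\,dx$.

Each increment $a_{r+j}-a_{r+j-1}$ changes one component by $\pm1$, so

$$\int_0^1R(u_{r\ell})\,d\ell\le\sum_{j=1}^3TV(F_{rj}).$$

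Here $F_{r1}=\mu_{a_r}$ and $F_{r3}=1-\mu_{a_{r+3}}$, while $F_{r2}$ runs through the four functions $\bar\mu^i$ and $1-\bar\mu^i$. Averaging over $r$ and using (5), we bound the average of $R(u_{r\ell})$ by

$$\tfrac12\sum_aTV(\mu_a)+\tfrac12R(\bar\mu)\le\tfrac32J(\mu).$$

Some pair $(r,\ell)$ has energy at most the average. The claim for $f\ge0$ follows at once. ∎

**Proposition 4** *Let $m=2$, $N\ge2$ and $\theta\in(0,\infty]$. The supremum of $\min E/\min E^{\rm cal}$ over bounded nonnegative data terms with (14) and $\min E^{\rm cal}>0$ is at least $1+\frac12\min\{\theta,1\}$.*

The proof is in the appendix. Together with Theorem 4, it shows that the worst-case ratio is exactly $3/2$ for $\theta\ge1$, and in particular when no condition is imposed. For $\theta<1$, the excess $\alpha-1$ is optimal up to a factor of two.

## 7 Conclusions

We have extended the thresholding theorem of [4] to all integrable data terms on a cube of dimension at least two. For four regions, the error is at most the value of a two-region problem. This value is exactly the worst-case gap of both the convex envelope and the tight relaxation. For nonnegative data, the worst-case ratio of the tight relaxation is $3/2$. For $2^m$ regions, either relaxation is exact for all affine parts of the data term if and only if a single switching makes the data term submodular almost everywhere.

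When $\tau>0$, these results give error bounds and do not in general give exact minimizers. We have not determined the exact gap for $m\ge3$, the exact ratio for $0<\theta<1$, or the worst case among gray-level data terms $|I-c_a|^\beta$.

## A Proofs of Prop 2 and 4

### A.1 Proof of Prop 2

*Proof* By (5), it suffices to show that $J(\mu)\le R(\bar\mu)$.

Let $\mu'\ne\mu''$ be the values on two adjacent cells, where $\mu'$ has no free component except possibly the $i$-th. Choose random labels $a',a''$ with these laws, coupled so that

$$\mathbb E|a'^i-a''^i|=|\bar\mu'^i-\bar\mu''^i|.$$

Every other component of $a'$ is deterministic, so the same equality holds for it automatically. Hence, for admissible fields $q$ and any unit vector $\mathbf n$,

$$\sum_a(\mu'_a-\mu''_a)\,q_a\cdot\mathbf n=\mathbb E\,(q_{a'}-q_{a''})\cdot\mathbf n\le\mathbb E|a'-a''|_1=|\bar\mu'-\bar\mu''|_1.$$

Integrate by parts in each cell and sum over the interfaces. This gives $\sum_a\int_\Omega\mu_a\operatorname{div}q_a\,dx\le R(\bar\mu)$. ∎

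### A.2 Proof of Prop 4

*Proof* We may assume $\theta\le1$. Write $x=(x',x_N)$. For $k\ge2$, put $\eta=k^{-2}$ and cut the layer $\{|x_N-\frac12|<\eta\}$ into $4k$ strips of equal width in $x_1$. Assign to these strips, cyclically, the four edges $e=\{a_r,a_{r+1}\}$ of the cycle of labels. For $M\ge\theta\nu$, define the data as follows.

- Below the layer, even labels cost 0 and odd labels cost $M$.
- In a strip, the labels of its edge cost 0 and the other two cost $M$.
- Above the layer, odd labels cost 0 and even labels cost $\theta\nu$.

In these three parts, $\Delta$ equals $2M$, $0$ and $-2\theta\nu$. Thus $\Delta\ge\zeta'(x_N)$, where

$$\zeta(t)=2\theta\nu\min\{t,\ \tfrac12-\eta,\ 1-t\}.$$

Since $0\le\zeta\le\theta\nu$ and $\zeta(0)=\zeta(1)=0$, integration by parts proves (14).

The field that is uniform on the two labels of zero cost is a pattern. In the norm $|\cdot|_1$, its mean jumps by $\frac12$ on each side of the layer and by 1 between strips. By Prop 2,

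$$\min E^{\rm cal}\le\nu(1+8/k). \tag{15}$$

Let $u_k$ minimize $E$ among the partitions that use only labels of zero cost below and inside the layer. For fixed $k$, compactness and lower semicontinuity give $\min E\to E(u_k)$ as $M\to\infty$. Choose $M=M_k$ with $\min E\ge E(u_k)-1/k$. In view of (15), it remains to prove

$$\liminf_kE(u_k)\ge\nu(1+\theta/2). \tag{16}$$

We may pass to a subsequence along which the energies converge to a finite lower limit and $u_k\to u$ in $L^1$. The limit $u$ is even in the lower half of $\Omega$. Define

$$d_e(a,b)=\min_{c\in e}\big(|a-c|_1+|c-b|_1\big).$$

Consider a vertical line through a strip with edge $e$. For almost every such line, and almost all heights $t$ below and $t'$ above the layer, the sum of the variations of $u^1_k$ and $u^2_k$ on the line is at least $d_e(u_k(x',t),u_k(x',t'))$.

Integrate this bound over $x'$ and average over $t$ and $t'$. As a function of $x'$, the indicator of each strip type tends weakly-$*$ to $1/4$. Since $u_k\to u$ strongly,

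$$\liminf_kR(u_k)\ge4\int_0^{1/2}\!\!\int_{1/2}^1\int_{(0,1)^{N-1}}\bar d\big(u(x',t),u(x',t')\big)\,dx'\,dt'\,dt,$$

where $\bar d=\frac14\sum_ed_e$.

For equal labels, the four values of $d_e$ are $0,0,2,2$. For adjacent labels they are $1,1,1,3$, and for opposite labels they all equal 2. So if $a$ is even, then $\bar d(a,b)\ge1$ for even $b$, and $\bar d(a,b)=3/2$ for odd $b$.

Let $p$ be the fraction of the upper half of $\Omega$ on which $u$ is even. Adding the data cost, we obtain

$$\liminf_kE(u_k)\ge\nu\Big(p+\frac32(1-p)+\frac{\theta p}2\Big)\ge\nu\Big(1+\frac\theta2\Big),$$

which is (16). Finally, $\min E^{\rm cal}>0$ for large $k$ by Theorem 4, so the ratios are well defined. ∎
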